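\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\HH}{\mathcal H}
\newcommand{\RR}{\mathbb R}
\newcommand{\scal}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\menge}[2]{\big\{#1\mid #2\big\}}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\newcommand{\ba}{\mathbf a}\newcommand{\bb}{\mathbf b}\newcommand{\be}{\mathbf e}
\newcommand{\bg}{\mathbf g}\newcommand{\bn}{\mathbf n}\newcommand{\bq}{\mathbf q}
\newcommand{\bt}{\mathbf t}\newcommand{\bu}{\mathbf u}\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}\newcommand{\bx}{\mathbf x}\newcommand{\by}{\mathbf y}
\newcommand{\bD}{\mathbf D}\newcommand{\bU}{\mathbf U}\newcommand{\bV}{\mathbf V}
\newcommand{\bW}{\mathbf W}\newcommand{\bZ}{\mathbf Z}
\newcommand{\bphi}{\boldsymbol\varphi}\newcommand{\bet}{\boldsymbol\eta}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}
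\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\sffamily Compositions and Averages of Finitely Many Resolvents:\\
Optimal Recovery of Least Squares Solutions\\ from Limit Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
We show that the fixed points of an average of $m$ resolvents can be obtained from limit cycles of compositions, and we determine exactly how much $k$ limit cycles reveal. A feedback rule, which shifts the operators after each cycle, finds the residual vector of the average with relative error at most $\rho^k$. The number $\rho$ depends only on the weights; for equal weights it is $\tan(\frac\pi4-\frac\pi{2m})$. For convex sets, an explicit mean of the $k$ cycles solves the least squares problem up to the factor $(1+\rho^{2k})/(1-\rho^{2k})$. No deterministic method improves either bound, for any $m$ and $k$, even on affine subspaces and with adaptively chosen translations and orders. This gives a sharp quantitative answer to a question of C.~Byrne for any number of sets. We have $\rho=0$ precisely when $m=2$, which is the case solved by Wang and Bauschke. A variant with finitely many sweeps per stage converges weakly whenever the average has a fixed point, whether or not cycles exist.
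\end{abstract}

\section{Introduction}

In all that follows, $\HH$ is a real Hilbert space, $m\geq2$, $I:=\{1,\dots,m\}$, and $\lambda_1,\dots,\lambda_m$ are positive weights with sum $1$. Let $A_1,\dots,A_m$ be maximal monotone operators on $\HH$, with resolvents $J_{A_i}:=(\Id+A_i)^{-1}$. Their \emph{resolvent average} $A$ is determined by
$$J_A=\lambda_1J_{A_1}+\dots+\lambda_mJ_{A_m}.$$
A \emph{cycle} of mappings $T_1,\dots,T_m$ is a tuple $(t_1,\dots,t_m)$ with $t_i=T_it_{i-1}$ for all $i$, where $t_0:=t_m$. If $J_{A_i}$ is the projection $P_{C_i}$ onto a nonempty closed convex set $C_i$, then $\Fix J_A$ consists of the \emph{least squares solutions}, i.e., the minimizers of
\begin{equation}\label{e:r}
r(z):=\Big(\sum_{i\in I}\lambda_id_{C_i}^2(z)\Big)^{1/2}.
\end{equation}
The method of cyclic projections produces a cycle of $P_{C_1},\dots,P_{C_m}$ instead. Byrne asked how the two objects are related, and whether least squares solutions can be computed from limit cycles \cite[Section~8.3.2]{Byrne08}.

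For $m=2$, Wang and Bauschke \cite{WB} proved that $(t_1,t_2)\mapsto\lambda_1t_1+\lambda_2t_2$ maps the cycles of $J_{A_1/\lambda_2},J_{A_2/\lambda_1}$ homeomorphically onto $\Fix J_A$. They left the case $m\ge3$ open. Bauschke, Wang and Wylie \cite{BWW} extended the correspondence to all $m$, with a product space operator in place of the composition. For $m\geq 3$, cycles admit no variational characterization \cite{BCC12}, although their difference vectors are well understood \cite{ABRW}. The established route from cycles to $\Fix J_A$ is to under-relax and let the relaxation parameter tend to zero \cite{CEG,BCC14}; even then the cycles may fail to converge \cite{CRW}. Closest in spirit to our approach is Byrne's \emph{feedback} technique for linear systems \cite{Byrne97}, in which a limit cycle is used to modify the data and the algorithm is run again.

\emph{Our aim is to show that feedback recovers $\Fix J_A$ for any number of maximal monotone operators, at a linear rate that does not depend on the operators, and to find the best possible such rate.}

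The set $\Fix J_A$ is described by its \emph{residual vector} $\bq:=(J_{A_i}z-z)_{i\in I}$, which is the same for all $z\in\Fix J_A$. For sets, $\Fix J_A=\bigcap_i(C_i-q_i)$. From $k$ limit cycles of translates of the sets we compute an estimate $\bu^k$ of $\bq$ and a point $\bar z_k$ such that
\begin{equation}\label{e:main}
\|\bu^k-\bq\|\le\rho^k\|\bq\|
\qquad\text{and}\qquad
r(\bar z_k)\le\frac{1+\rho^{2k}}{1-\rho^{2k}}\,\inf r,
\end{equation}
where $\rho=\tan(\frac\pi4-\frac\pi{2m})$ for equal weights. The first estimate holds for general resolvents. We then prove that both constants are the exact minimax values over all deterministic methods that use $k$ limit cycles. The question for a single cycle is the case $k=1$. The unit of cost here is one limit cycle, which is itself the result of an infinite iteration; finite runs are treated separately.

Section~\ref{s:aux} collects known facts and defines $\rho$. The feedback rule is analyzed for resolvents in Section~\ref{s:res}, and for proximal mappings and projections in Section~\ref{s:prox}. Section~\ref{s:opt} contains the matching lower bounds. Section~\ref{s:alg} gives the variant with finitely many sweeps, followed by examples.

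We use the notation of \cite{BC}. The space $\HH^m$ carries the inner product $\scal\bx\by:=\sum_i\lambda_i\scal{x_i}{y_i}$. We set
$$L\bx:=\sum_i\lambda_ix_i,\qquad \bV:=\ker L,\qquad Q\bx:=(x_i-L\bx)_{i\in I},$$
so that $Q$ is the orthogonal projection onto $\bV$. Operators given by real matrices, such as $L$ and $Q$, are also applied to $\RR^m$.

\section{Auxiliary results and facts}\label{s:aux}

\begin{fact}[Bruck--Reich \cite{BR}]\label{f:BR}
Let $T_1,\dots,T_m\colon\HH\to\HH$ be firmly nonexpansive and let $T:=T_m\cdots T_1$.
\begin{enumerate}
\item If $\Fix T\ne\varnothing$, then every orbit of $T$ converges weakly to a point of $\Fix T$.
\item If $\bigcap_i\Fix T_i\ne\varnothing$, then $\Fix T=\bigcap_i\Fix T_i$.
\end{enumerate}
\end{fact}

The weak limit in (i) is the last entry of a cycle, called the \emph{limit cycle} of the orbit.

\begin{fact}[Browder; Opial; see \cite{BC}]\label{f:Opial}
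Let $T\colon\HH\to\HH$ be nonexpansive and suppose that $z_k-Tz_k\to0$. Then all weak cluster points of $(z_k)$ lie in $\Fix T$. If, in addition, $\Fix T\neq\varnothing$ and $(\|z_k-z\|)$ converges for every $z\in\Fix T$, then $(z_k)$ converges weakly.
\end{fact}

\begin{fact}[discrete Wirtinger inequality \cite{FTT}]\label{f:W}
If $y_1,\dots,y_m\in\RR$ have sum zero and $y_0:=y_m$, then
$\sum_i(y_i-y_{i-1})^2\ge4\sin^2(\pi/m)\sum_iy_i^2$. Equality holds for $y_i=\cos(2\pi i/m)$.
\end{fact}

Define $M\colon\HH^m\to\bV$ by $(M\bx)_i:=(x_i-x_{i-1})/\lambda_i$, where $x_0:=x_m$. Then $M=MQ$ and
\begin{equation}\label{e:M}
\scal{M\bx}{\bx}=\tfrac12\sum_i\|x_i-x_{i-1}\|^2 .
\end{equation}
Hence $\mathcal E:=\menge{\by\in\RR^m}{L\by=0,\ 2\scal{M\by}\by=1}$ is compact, and
$$\Theta(\tau):=\max_{\by\in\mathcal E}\big(\tau\|\by\|^2+\tau^{-1}\|M\by\|^2\big)\qquad(\tau>0)$$
is continuous, strictly convex, and tends to $+\infty$ at $0$ and at $+\infty$. Let $\gamma$ be its minimizer, and put
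\begin{equation}\label{e:const}
G:=\frac M\gamma,\qquad s:=\frac1{\Theta(\gamma)},\qquad\rho:=\sqrt{\frac{1-s}{1+s}}.
\end{equation}
By Cauchy--Schwarz, $0<s\le1$, so $0\le\rho<1$. These constants depend only on the ordered list of weights. The number $s$ is the cosine of the operator angle of $M|_\bV$, and part (ii) below is a form of Gustafson's min-max theorem \cite{Gus}.

\begin{lemma}\label{l:const}
The following hold.
\begin{enumerate}
\item $\|Q\bt-G\bt\|\le\rho\,\|Q\bt+G\bt\|$ for every $\bt\in\HH^m$.
\item For every two-dimensional subspace $\Pi$ of $\HH$ there is a nonzero $\bphi\in\bV\cap\Pi^m$ with $\|G\bphi\|=\|\bphi\|$ and $\scal{G\bphi}\bphi=s\|\bphi\|^2$.
\item If $m=2$, then $\gamma=1/(\lambda_1\lambda_2)$, $G=Q$ and $\rho=0$. If $m\ge3$, then $\rho>0$.
\item For equal weights, $s=\sin\frac\pi m$, $\gamma=2m\sin\frac\pi m$ and $\rho=\tan(\frac\pi4-\frac\pi{2m})$.
\end{enumerate}
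\end{lemma}

\begin{proof}
(i). By the definition of $s$,
\begin{equation}\label{e:angle}
s\big(\|\by\|^2+\|G\by\|^2\big)\le2\scal{G\by}\by
\end{equation}
for $\by\in\RR^m$ with $L\by=0$. Expansion in an orthonormal basis extends \eqref{e:angle} to $\by\in\bV$. For $\by=Q\bt$ it is a rearrangement of (i).

(ii). Let $\tau>\gamma$ and let $\by\in\mathcal E$ attain $\Theta(\tau)$. Then
$$\tau\|\by\|^2+\tau^{-1}\|M\by\|^2\ge\Theta(\gamma)\ge\gamma\|\by\|^2+\gamma^{-1}\|M\by\|^2,$$
whence $\|M\by\|^2\le\gamma\tau\|\by\|^2$. A cluster point as $\tau\downarrow\gamma$ is a point $\by'\in\mathcal E$ with equality in \eqref{e:angle} and $\|G\by'\|\le\|\by'\|$. Letting $\tau\uparrow\gamma$ gives $\by''\in\mathcal E$ with equality in \eqref{e:angle} and $\|G\by''\|\ge\|\by''\|$. Take an orthonormal basis $e',e''$ of $\Pi$ and set $\varphi_i:=(\cos\psi)y_i'e'+(\sin\psi)y_i''e''$. Then $\bphi$ gives equality in \eqref{e:angle} for every $\psi$, and by continuity $\|G\bphi\|=\|\bphi\|$ for some $\psi$.

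(iii). If $m=2$, then $M=Q/(\lambda_1\lambda_2)$ and the assertions follow. If $\rho=0$, then $G=Q$ by (i). For $m\ge3$ this fails at $\bx=(0,1,0,\dots,0)$, where $(G\bx)_1=0$ and $(Q\bx)_1=-\lambda_2$.

(iv). Fact~\ref{f:W} gives $\Theta(\tau)=\tau/(4m\sin^2\frac\pi m)+m/\tau$. Now minimize over $\tau$.
\end{proof}

\section{Fixed points of the resolvent average from cycles}\label{s:res}

\subsection{Families with the same resolvent average}

For $\bu\in\bV$ define
$$A_i^{\bu}\colon x\mapsto A_i(x+u_i)+u_i,\qquad T_i^{\bu}:=J_{\gamma\lambda_iA_i^{\bu}},\qquad T^{\bu}:=T_m^{\bu}\cdots T_1^{\bu}.$$
Directly from the definitions,
\begin{equation}\label{e:Tu}
J_{A_i^{\bu}}x=J_{A_i}x-u_i,\qquad
T_i^{\bu}x=J_{\gamma\lambda_iA_i}\big(x+(1-\gamma\lambda_i)u_i\big)-u_i .
\end{equation}
Since $L\bu=0$, every family $(A_i^{\bu})_{i\in I}$ has the resolvent average $A$. When $\Fix J_A\neq\varnothing$, one of these families has a common zero. This is known in substance (compare \cite{WB,BWW}).

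\begin{proposition}\label{p:q}
Suppose that $\Fix J_A\ne\varnothing$. Then $\bq:=(J_{A_i}z-z)_{i\in I}$ belongs to $\bV$ and is independent of $z\in\Fix J_A$. Moreover,
$$\Fix J_A=\bigcap_{i\in I}(A_i^{\bq})^{-1}(0)=\Fix T^{\bq}.$$
\end{proposition}

\begin{proof}
Clearly $L\bq=0$ and
\begin{equation}\label{e:q}
-q_i\in A_i(z+q_i)\qquad(i\in I).
\end{equation}
If $\bq'$ comes from $z'\in\Fix J_A$, then monotonicity gives
$0\le\sum_i\lambda_i\scal{z+q_i-z'-q_i'}{q_i'-q_i}=-\|\bq-\bq'\|^2$.
Thus, by \eqref{e:q}, every point of $\Fix J_A$ is a common zero of the $A_i^{\bq}$. Conversely, a common zero is fixed by $\sum_i\lambda_iJ_{A_i^{\bq}}=J_A$. The last equality is Fact~\ref{f:BR}(ii).
\end{proof}

\subsection{The feedback rule}

With $\bu\in\bV$ and $\bt\in\HH^m$ we associate three elements of $\bV$:
\begin{equation}\label{e:feed}
\by:=\bu+Q\bt,\qquad\bw:=\bu+G\bt,\qquad
\bu^+:=\bu+\frac s{1+s}\,(Q\bt+G\bt).
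\end{equation}
By the definition of the resolvent, $\bt$ is a cycle of $T_1^{\bu},\dots,T_m^{\bu}$ if and only if $\bx:=\bt+\bu$ satisfies
\begin{equation}\label{e:cyc}
-w_i\in A_ix_i\qquad(i\in I).
\end{equation}
Note that $\by=Q\bx$ and $L\bx=L\bt$.

\begin{definition}[feedback iteration]\label{d:feed}
Set $\bu^0:=0$. For $k\ge1$, let $\bt^k$ be any cycle of $T_1^{\bu^{k-1}},\dots,T_m^{\bu^{k-1}}$. Let $\by^k,\bw^k,\bu^k$ be the three vectors \eqref{e:feed} associated with $(\bu^{k-1},\bt^k)$, and set $\bx^k:=\bt^k+\bu^{k-1}$ and $z_k:=L\bt^k$.
\end{definition}

Whenever we use this iteration, we assume that the required cycles exist; they can then be found as limit cycles. By the Browder--G\"ohde--Kirk theorem they exist if one of the sets $\dom A_i$ is bounded. Proposition~\ref{p:sets} gives another sufficient condition, and Section~\ref{s:alg} dispenses with the assumption.

The next inequality underlies all our upper bounds. It uses the Cayley transform estimate of Lemma~\ref{l:const}(i), a device familiar from the Peaceman--Rachford method \cite{LM}.

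\begin{lemma}\label{l:key}
For all $\bu,\bv\in\bV$ and $\bt\in\HH^m$, the vectors \eqref{e:feed} satisfy
$$\|\bu^+-\bv\|^2\le\rho^2\|\bu-\bv\|^2+(1-\rho^2)\scal{\by-\bv}{\bw-\bv}.$$
\end{lemma}

\begin{proof}
Put $\bn:=(\by+\bw)/2$. From $1-\rho^2=2s/(1+s)$ and Lemma~\ref{l:const}(i),
\begin{equation}\label{e:mid}
\bu^+=\rho^2\bu+(1-\rho^2)\bn,\qquad\tfrac12\|\by-\bw\|\le\rho\|\bn-\bu\|.
\end{equation}
Therefore
\begin{align*}
\|\bu^+-\bv\|^2&=\rho^2\|\bu-\bv\|^2+(1-\rho^2)\big(\|\bn-\bv\|^2-\rho^2\|\bn-\bu\|^2\big)\\
&\le\rho^2\|\bu-\bv\|^2+(1-\rho^2)\big(\|\bn-\bv\|^2-\tfrac14\|\by-\bw\|^2\big).
\end{align*}
The last bracket equals $\scal{\by-\bv}{\bw-\bv}$.
\end{proof}

\begin{theorem}[recovery by feedback]\label{t:res}
Suppose that $\Fix J_A\ne\varnothing$. Then, for every $k\ge1$,
$$\|\bu^k-\bq\|\le\rho^k\|\bq\|
\qquad\text{and}\qquad
\|z_k-J_Az_k\|\le\frac{2\rho^k}{1-\rho}\,\|\bq\|.$$
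In particular, all weak cluster points of $(z_k)$ belong to $\Fix J_A$.
\end{theorem}

\begin{proof}
Apply the monotonicity of $A_i$ to \eqref{e:q} and \eqref{e:cyc}, multiply by $\lambda_i$, and sum. Since $\bw^k-\bq$ is orthogonal to constant tuples, we obtain
\begin{equation}\label{e:mono}
\scal{\by^k-\bq}{\bw^k-\bq}\le0.
\end{equation}
Lemma~\ref{l:key} now gives $\|\bu^k-\bq\|\le\rho\|\bu^{k-1}-\bq\|$, and the first estimate follows.

Put $\bn:=(\by^k+\bw^k)/2$ and $\delta:=\frac12\|\by^k-\bw^k\|$. Inequality \eqref{e:mono} says that $\|\bn-\bq\|\le\delta$. By \eqref{e:mid}, $\delta\le\rho(\delta+\|\bu^{k-1}-\bq\|)$, so $\delta\le\rho^k\|\bq\|/(1-\rho)$. Next, \eqref{e:cyc} yields
$x_i^k=J_{A_i}(x_i^k-w_i^k)=J_{A_i}(z_k+y_i^k-w_i^k)$. Hence
\begin{equation}\label{e:resid}
\|z_k-J_Az_k\|\le\sum_i\lambda_i\|x_i^k-J_{A_i}z_k\|\le\sum_i\lambda_i\|y_i^k-w_i^k\|\le2\delta .
\end{equation}
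The statement on cluster points follows from Fact~\ref{f:Opial}.
\end{proof}

\begin{remark}[the case $m=2$]
For two operators, Lemma~\ref{l:const}(iii) gives $T_1^0=J_{A_1/\lambda_2}$, $T_2^0=J_{A_2/\lambda_1}$ and $\by^1=\bw^1$. By \eqref{e:resid}, the first cycle already satisfies $\lambda_1t_1^1+\lambda_2t_2^1\in\Fix J_A$. Thus \eqref{e:const} reproduces both the scaling and the recovery formula of \cite{WB}.
\end{remark}

\section{Minimizers of the proximal average}\label{s:prox}

Let $A_i=\partial f_i$, where each $f_i$ is proper, lower semicontinuous and convex. Put $F(\bx):=\sum_i\lambda_if_i(x_i)$. The \emph{proximal average} of the $f_i$ is
$$p(z):=\inf\menge{F(\bx)+\tfrac12\|Q\bx\|^2}{L\bx=z}.$$
Its proximal mapping is $J_A$ \cite[Theorem~6.7]{BGLW}, so its set of minimizers is $\Fix J_A$.

\subsection{A weighted mean of the cycles}

Function values converge at the faster rate $\rho^{2k}$ if the cycles are averaged. Fix $k\ge1$ and set
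$$\theta:=1-\rho^{2k},\qquad\omega_j:=\frac{(1-\rho^2)\rho^{2(k-j)}}\theta\quad(1\le j\le k),\qquad
\bar z_k:=\sum_{j=1}^k\omega_jz_j,$$
with $0^0:=1$. The $\omega_j$ sum to $1$. Let $\bar\bx,\bar\by,\bar\bw$ be the corresponding means of $\bx^j,\by^j,\bw^j$. Then $L\bar\bx=\bar z_k$ and $Q\bar\bx=\bar\by$.

\begin{lemma}\label{l:mean}
Put $\Delta:=\|\bu^k\|^2/\theta^2$. Then $F(\bar\bx)$ is finite, and
\begin{gather}
F(\bx)+\scal{\bar\bw}{Q\bx}\ge F(\bar\bx)+\theta\Delta\qquad(\bx\in\HH^m),\label{e:m1}\\
\|\bar\by\|^2+\|\bar\bw\|^2\le(4-2\theta)\Delta .\label{e:m2}
\end{gather}
\end{lemma}

\begin{proof}
Iterating the identity in \eqref{e:mid} gives $\bu^k=\theta(\bar\by+\bar\bw)/2$, so $\|\bar\by+\bar\bw\|^2=4\Delta$. Iterating Lemma~\ref{l:key} with $\bv=0$ gives $\theta\Delta\le\sum_j\omega_j\scal{\by^j}{\bw^j}$. By \eqref{e:cyc} and $\bw^j\in\bV$, the number $F(\bx^j)$ is finite and
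$$F(\bx)+\scal{\bw^j}{Q\bx}\ge F(\bx^j)+\scal{\bw^j}{\by^j}.$$
Averaging over $j$ and using the convexity of $F$, we get \eqref{e:m1}. Taking $\bx=\bar\bx$ in \eqref{e:m1} shows that $\scal{\bar\bw}{\bar\by}\ge\theta\Delta$. This implies \eqref{e:m2}, whose left side equals $4\Delta-2\scal{\bar\bw}{\bar\by}$.
\end{proof}

\begin{theorem}
For every $k\geq1$,
$$p(\bar z_k)-\inf p\le\frac{2\rho^{2k}}{(1-\rho^{2k})^2}\,\|\bu^k\|^2 .$$
If $p$ has a minimizer, the right side is at most $2\rho^{2k}\|\bq\|^2/(1-\rho^k)^2$.
\end{theorem}

\begin{proof}
By \eqref{e:m1} and \eqref{e:m2}, every $\bx\in\HH^m$ satisfies
$$F(\bx)+\tfrac12\|Q\bx\|^2\ge F(\bar\bx)+\theta\Delta-\tfrac12\|\bar\bw\|^2
\ge F(\bar\bx)+\tfrac12\|\bar\by\|^2-2(1-\theta)\Delta .$$
The right side is at least $p(\bar z_k)-2\rho^{2k}\Delta$. Take the infimum over $\bx$. For the last assertion, $\|\bu^k\|\le(1+\rho^k)\|\bq\|$ by Theorem~\ref{t:res}.
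\end{proof}

\subsection{Projections and least squares solutions}

Now let $f_i=\iota_{C_i}$, so that $A_i=N_{C_i}$, and put $\bD:=Q(C_1\times\dots\times C_m)$. Minimizing $\sum_i\lambda_i\|x_i-z\|^2$ over $z$ and over $x_i\in C_i$, in both orders, shows that $\inf r=\dist(0,\bD)$. For $\bb\in\HH^m$, the characterization of projections by normal cones gives
\begin{equation}\label{e:trans}
\begin{gathered}
\bx-\bb\text{ is a cycle of }P_{C_1-b_1},\dots,P_{C_m-b_m}\\
\Longleftrightarrow\quad-\big(G(\bx-\bb)\big)_i\in N_{C_i}(x_i)\text{ for all }i.
\end{gathered}
\end{equation}
By \eqref{e:angle}, $G$ is coercive on $\bV$, and hence invertible there.

\begin{proposition}\label{p:sets}
The following hold.
\begin{enumerate}
\item Let $\bu\in\bV$ and $\bb:=\bu-(G|_\bV)^{-1}\bu$. Then $\bx-\bu$ is a cycle of $T_1^{\bu},\dots,T_m^{\bu}$ if and only if $\bx-\bb$ is a cycle of $P_{C_1-b_1},\dots,P_{C_m-b_m}$.
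\item If $\bD$ is closed, then such cycles exist for every $\bb\in\HH^m$, least squares solutions exist, and $\bq=P_\bD0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i). Since $G(\bx-\bb)=\bu+G(\bx-\bu)$, the conditions \eqref{e:cyc} and \eqref{e:trans} coincide.

(ii). By the Lions--Stampacchia theorem \cite{LS}, there is $\by\in\bD$ with $\scal{G(\by-\bb)}{\by'-\by}\ge0$ for all $\by'\in\bD$. Any $\bx\in\prod_iC_i$ with $Q\bx=\by$ satisfies \eqref{e:trans}. Similarly, if $\bx\in\prod_iC_i$ and $Q\bx=P_\bD0$, then $L\bx-x_i\in N_{C_i}(x_i)$, i.e., $x_i=P_{C_i}L\bx$. Thus $L\bx\in\Fix J_A$ and $\bq=Q\bx$.
\end{proof}

So each stage of the feedback iteration is one run of ordinary, unrelaxed cyclic projections on translates of the sets. The set $\bD$ is closed, for instance, if the $C_i$ are finite-dimensional polyhedra.

\begin{theorem}[least squares solutions from $k$ cycles]\label{t:sets}
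For every $k\ge1$,
$$r(\bar z_k)\le\frac{1+\rho^{2k}}{1-\rho^{2k}}\,\inf r .$$
\end{theorem}

\begin{proof}
By \eqref{e:m1}, $\scal{\bar\bw}{\by}\ge\theta\Delta$ for all $\by\in\bD$. Hence $\theta\Delta\le\|\bar\bw\|\inf r$. As $\bar\bx\in\prod_iC_i$, inequality \eqref{e:m2} yields
$$r(\bar z_k)^2\le\|\bar\by\|^2\le2\,\frac{2-\theta}\theta\,\|\bar\bw\|\inf r-\|\bar\bw\|^2\le\Big(\frac{2-\theta}\theta\,\inf r\Big)^2.$$
It remains to insert $\theta=1-\rho^{2k}$.
\end{proof}

\section{Optimality of the feedback rule}\label{s:opt}

In this section $m\ge3$. We number the sets so that no reordering of the weights gives a larger value of $s$. For equal weights this is no restriction.

\subsection{Methods that use $k$ limit cycles}

\begin{definition}
Let $k\geq1$ and $K\geq0$ be integers. A \emph{$(k,K)$-method} is a deterministic procedure that has access to $C_1,\dots,C_m$ only through requests of the following kinds.
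\begin{enumerate}
\item A \emph{projection request} names $i\in I$ and $z\in\HH$. The answer is $P_{C_i}z$.
\item A \emph{cycle request} names a set $J\subseteq I$ with at least two elements, an order on $J$, vectors $(b_i)_{i\in J}$, and a starting point. The answer is the limit cycle of the projections onto the sets $C_i-b_i$, $i\in J$, in that order. The request is \emph{full} if $J=I$, and \emph{partial} otherwise.
\end{enumerate}
Each request may depend arbitrarily on the earlier answers. After at most $k$ full cycle requests and at most $K$ other requests, the method returns a pair $(\bu,z)\in\HH^m\times\HH$.
\end{definition}

By Proposition~\ref{p:sets}, the feedback iteration with output $(\bu^k,\bar z_k)$ is a $(k,0)$-method. Rescaling the operators gives a method no additional power here, because normal cone operators are invariant under positive scaling.

\begin{theorem}[lower bounds]\label{t:lower}
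Suppose that $\dim\HH\ge2m(k+K+2)$. For every $(k,K)$-method and every $\varepsilon>0$, each of the inequalities
$$\|\bu-\bq\|\ge(\rho^k-\varepsilon)\|\bq\|,
\qquad
r(z)\ge\Big(\frac{1+\rho^{2k}}{1-\rho^{2k}}-\varepsilon\Big)\min r$$
holds for some family of finite-dimensional affine subspaces $C_1,\dots,C_m$ with $\|\bq\|=\min r>0$.
\end{theorem}

Together with Theorems~\ref{t:res} and~\ref{t:sets}, this gives the result announced in the introduction.

\begin{corollary}[exact minimax values]\label{c:exact}
Suppose that $\dim\HH\ge2m(k+K+2)$. Consider any class of families of closed convex sets for which $\bD$ is closed and $\bq\neq0$, and which contains all such families of finite-dimensional affine subspaces. On this class, the smallest worst-case values of $\|\bu-\bq\|/\|\bq\|$ and of $r(z)/\min r$ achievable by a $(k,K)$-method are
$$\rho^k\qquad\text{and}\qquad\frac{1+\rho^{2k}}{1-\rho^{2k}},$$
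respectively. They do not depend on $K$, and the feedback iteration attains both.
\end{corollary}

We prove Theorem~\ref{t:lower} with a resisting oracle in the sense of Nemirovsky and Yudin \cite{NY}: the sets are built while the method runs. The difficulty is that every answer must be consistent with each of the $m$ sets separately, whereas the upper bounds use only one summed inequality. Lemma~\ref{l:dir} closes this gap by moving the whole cycle far away in a new direction.

\subsection{Records}

Fix $\ba\in\bV\smallsetminus\{0\}$. A \emph{record} is a family $(U_i,W_i)_{i\in I}$ of finite-dimensional subspaces of $\HH$ such that
$$U_i\perp W_i\quad\text{for all }i,\qquad U_i\cap U_j=\{0\}\quad\text{for }i\ne j.$$
The space $U_i$ holds the directions known to be parallel to $C_i$, and $W_i$ those known to be normal to it. A record \emph{extends} another if each of its subspaces contains the corresponding one. Put
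$$\bU:=Q\Big(\prod_iU_i\Big),\quad\bW:=\bV\cap\prod_iW_i,\quad
\alpha:=\|P_\bW\ba\|,\quad\beta:=\dist(\ba,\bU).$$
Then $\bU\perp\bW$, and so
\begin{equation}\label{e:g}
\bg:=\ba-P_\bU\ba-P_\bW\ba\quad\text{satisfies}\quad\|\bg\|^2=\beta^2-\alpha^2 .
\end{equation}
Primes will refer to an extension. The \emph{sets of a record} are $C_i:=a_i+U_i$. For them $\bD=\ba+\bU$, so that $\bq=\ba-P_\bU\ba$ and $\min r=\beta$.

For these sets, every cycle request has exactly one cycle. Existence follows from Proposition~\ref{p:sets}(ii). If $(\xi_i)$ is the difference of two cycles, indexed in the requested order, then $\xi_i\in U_i$ and $\xi_i-\xi_{i-1}\perp U_i$. By \eqref{e:M} the $\xi_i$ are all equal, and hence zero. In particular, the starting point in a request is irrelevant.

A record \emph{certifies} an answer if the answer is correct for the sets of all its extensions. By \eqref{e:trans}, the answer $\bx-\bb$ to a full cycle request is certified if
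\begin{equation}\label{e:cert}
x_i\in a_i+U_i\quad\text{and}\quad\big(G(\bx-\bb)\big)_i\in W_i\qquad(i\in I),
\end{equation}
where $G$ is formed for the requested order. The same criterion applies to subfamilies. The answer $a_i+P_{U_i}(z-a_i)$ to a projection request is certified if $z-a_i\in U_i+W_i$.

In the next two lemmas we assume that $\HH$ has room for the new orthogonal directions. The dimension is counted at the end.

\begin{lemma}\label{l:dir}
Let a record, a point $z\in\HH$, a set $J\subseteq I$ and vectors $(\eta_i)_{i\in J}$ be given. Assume that
\begin{enumerate}
\item $\eta_i-\eta_j\notin U_i+U_j$ for distinct $i,j\in J$;
\item $\sum_{i\in J}\scal{\eta_i}{n_i}=0$ whenever $n_i\in W_i$ and $\sum_{i\in J}n_i=0$. (For $J=I$ this says that $\bet\perp\bW$.)
\end{enumerate}
Then there are vectors $h_\Lambda\in\HH$, $\Lambda>0$, such that replacing $U_i$ by $U_i':=U_i+\RR(\eta_i+h_\Lambda)$ for $i\in J$ gives a record. As $\Lambda\to\infty$, we have $d_{a_i+U_i'}(z)\to d_{a_i+U_i}(z)$ and
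$$\beta'\to\begin{cases}\dist(\ba,\bU+\RR Q\bet),&\text{if }J=I;\\ \beta,&\text{if }J\ne I.\end{cases}$$
\end{lemma}

\begin{proof}
By (ii), the functional $\sum_{i\in J}n_i\mapsto-\sum_{i\in J}\scal{\eta_i}{n_i}$ is well defined on $\sum_{i\in J}W_i$. Let $h\in\sum_{i\in J}W_i$ represent it. Then $\eta_i+h\perp W_i$ for $i\in J$. Take a unit vector $\nu$ orthogonal to $z$ and to all $a_i,\eta_i,U_i,W_i$, and put $h_\Lambda:=h+\Lambda\nu$. Then $U_i'\perp W_i$.

Let $i\neq j$ lie in $J$, and suppose that $v_i+\kappa_i(\eta_i+h_\Lambda)=v_j+\kappa_j(\eta_j+h_\Lambda)$ with $v_i\in U_i$ and $v_j\in U_j$. The $\nu$-components give $\kappa_i=\kappa_j$. By (i) this number is zero, and then $v_i=v_j=0$. If $i\in J$ and $j\notin J$, the $\nu$-component alone shows that $U_i'\cap U_j=U_i\cap U_j$. So we have a record.

Set $\eta_i:=0$ for $i\notin J$. By orthogonality,
$$\beta'^2=\min_{\kappa}\Big[\dist\Big(\ba-Q\big(\kappa_i(\eta_i+h)\big)_{i\in I},\,\bU\Big)^2+\Lambda^2\|Q\kappa\|^2\Big],$$
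where $\kappa$ ranges over the vectors in $\RR^m$ that vanish outside $J$. Comparison with $\kappa=0$ shows that a minimizer has $\|Q\kappa\|\le\beta/\Lambda$. If $J\ne I$, this forces $\kappa\to0$, and $\beta'\to\beta$. If $J=I$, then
$Q(\kappa_i(\eta_i+h))_{i\in I}=(L\kappa)Q\bet+O(1/\Lambda)$
at a minimizer, while all constant $\kappa$ are admissible and have $Q\kappa=0$. This gives the stated limit. Finally, for $i\in J$,
$$d_{a_i+U_i'}^2(z)=\min_{\kappa\in\RR}\big[d^2_{a_i+U_i}\big(z-\kappa(\eta_i+h)\big)+\Lambda^2\kappa^2\big],$$
which tends to $d_{a_i+U_i}^2(z)$ for the same reason.
\end{proof}

\begin{lemma}\label{l:answer}
Let $s<\sigma<1$ and $0<c<1$, and let a record satisfy $\alpha<c\beta$. Every request has an answer certified by an extension with $\alpha'<c'\beta'$, where
$$c':=\frac{c+\sigma}{1+c\sigma}\ \text{ for a full cycle request},\qquad c':=c\ \text{ otherwise}.$$
The dimension of each subspace grows by at most one.
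\end{lemma}

\begin{proof}
Let $E$ be the span of all $a_i,U_i,W_i$ and of the vectors $b_i$ or $z$ in the request.

\medskip\noindent\emph{Case 1: a full cycle request.}
Renumber so that the requested order is $1,\dots,m$, and form $G$ for this order. Its constant in Lemma~\ref{l:const}(ii) is at most $s$, and hence less than $\sigma$. Decompose $\bV\cap E^m=\bU\oplus\bW\oplus\bZ$ orthogonally; then $\bg=P_\bZ\ba$.

We claim that there are $\bv\in\bU$, $\bn\in\bW$ and $\be\in\bZ$ with
\begin{equation}\label{e:solve}
\bn-c\be-G(\bv+\be)=G(\ba-\bb).
\end{equation}
The left side defines a linear map of the finite-dimensional space $\bV\cap E^m$ into itself. If it vanishes, then $\scal{G(\bv+\be)}{\bv+\be}=-c\|\be\|^2$. Since $G$ is coercive on $\bV$, we get $\bv=\be=0$ and then $\bn=0$. So the map is bijective, which proves the claim.

If $\be=0$, choose $\bx\in\ba+\prod_iU_i$ with $Q(\bx-\ba)=\bv$. Then $G(\bx-\bb)=\bn$, so \eqref{e:cert} holds for the present record. This suffices because $c\le c'$.

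Suppose that $\be\ne0$. Let $Y\perp E$ be a subspace of dimension $m-1\ge2$. Affinely independent tuples are dense in $\bV\cap Y^m$. Perturbing and scaling the vector from Lemma~\ref{l:const}(ii), we find an affinely independent $\bphi\in\bV\cap Y^m$ with
\begin{equation}\label{e:phi}
\scal{G\bphi}\bphi=c\|\be\|^2,\qquad
\min\big\{\|\bphi\|^2,\|G\bphi\|^2\big\}\ge\frac c\sigma\|\be\|^2 .
\end{equation}
Define
$$\bet:=\bv+\be+\bphi,\qquad\bw:=\bn-c\be+G\bphi.$$
Both lie in $\bV$. By \eqref{e:solve} and \eqref{e:phi},
\begin{equation}\label{e:orth}
\bw=G(\ba+\bet-\bb),\qquad\bw\perp\bU,\qquad\bet\perp\bW,\qquad\bet\perp\bw .
\end{equation}
Since $\bw\in\bV$, the relation $\bw\perp\bU$ means that $w_i\perp U_i$ for every $i$. Thus replacing $W_i$ by $W_i':=W_i+\RR w_i$ gives a record.

We show that $\bW'=\bW+\RR\bw$. Let $(n_i'+\kappa_iw_i)_{i\in I}\in\bV$ with $n_i'\in W_i$. Applying $L$ and projecting onto $Y$ gives $\sum_i\kappa_i(\varphi_i-\varphi_{i-1})=0$. By affine independence all $\kappa_i$ are equal. Then $(n_i')_{i\in I}$ lies in $\bV$, and hence in $\bW$, as required.

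In particular $\bet\perp\bW'$, by \eqref{e:orth}. Moreover, for $i\neq j$ the vector $\eta_i-\eta_j$ has the nonzero $Y$-component $\varphi_i-\varphi_j$. So Lemma~\ref{l:dir} applies to the record $(U_i,W_i')$ with $J=I$. For the resulting extension, the points $x_i:=a_i+\eta_i+h_\Lambda$ satisfy \eqref{e:cert}, because $G(\bx-\bb)=\bw$.

It remains to estimate $\alpha'$ and $\beta'$. The sums $\bW'=\bW\oplus\RR(G\bphi-c\be)$ and $\bU+\RR\bet=\bU\oplus\RR(\be+\bphi)$ are orthogonal. By \eqref{e:g} and \eqref{e:phi},
\begin{align*}
\alpha'^2&=\alpha^2+\frac{c^2\scal\bg\be^2}{c^2\|\be\|^2+\|G\bphi\|^2}
\le\alpha^2+\frac{c\sigma(\beta^2-\alpha^2)}{1+c\sigma}=\frac{\alpha^2+c\sigma\beta^2}{1+c\sigma},\\
\lim_{\Lambda\to\infty}\beta'^2&=\beta^2-\frac{\scal\bg\be^2}{\|\be\|^2+\|\bphi\|^2}
\ge\beta^2-\frac{\sigma(\beta^2-\alpha^2)}{c+\sigma}=\frac{\sigma\alpha^2+c\beta^2}{c+\sigma}.
\end{align*}
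Furthermore,
$$(c+\sigma)(\sigma\alpha^2+c\beta^2)-(1+c\sigma)(\alpha^2+c\sigma\beta^2)=(1-\sigma^2)(c^2\beta^2-\alpha^2)>0 .$$
Hence $\alpha'^2<c'^2\lim\beta'^2$, and every sufficiently large $\Lambda$ will do.

\medskip\noindent\emph{Case 2: a partial cycle request.}
Carry out the construction of Case~1 for the subfamily $J$, with its weights rescaled to have sum $1$ and with a small $\delta>0$ in place of $c$. If $\be=0$, no extension is needed. Otherwise take $Y\perp E$ of dimension $|J|-1$. Fix, independently of $\delta$, an affinely independent tuple in $Y^J$ of weighted mean zero, and let $\bphi$ be its positive multiple with $\scal{G\bphi}\bphi=\delta\|\be\|^2$. The inequality in \eqref{e:phi} was used only in the final estimates, so Lemma~\ref{l:dir} again provides an extension that certifies an answer.

Extend tuples by zero outside $J$. Projecting onto $Y$ as before shows that, for the whole family, $\bW'=\bW+\RR(G\bphi-\delta\be)$. Here $\|\delta\be\|/\|G\bphi\|=O(\sqrt\delta)$, and $G\bphi$ is orthogonal to $E^m$, which contains $\ba$ and $\bW$. Hence $\alpha'\to\alpha$ as $\delta\to0$. For fixed $\delta$, Lemma~\ref{l:dir} gives $\beta'\to\beta$ as $\Lambda\to\infty$. So we can achieve $\alpha'<c\beta'$.

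\medskip\noindent\emph{Case 3: a projection request $(i,z)$.}
Let $e$ be the component of $z-a_i$ orthogonal to $U_i+W_i$. If $e=0$, no extension is needed. Otherwise take $\nu\perp E$ with $\|\nu\|=\|e\|$, and for $\delta>0$ put
$$U_i':=U_i+\RR(\nu+\delta e),\qquad W_i':=W_i+\RR(e-\delta\nu).$$
Then $U_i'\perp W_i'$ and $z-a_i\in U_i'+W_i'$. Inspection of $\nu$-components shows that this is a record and that $\bW'=\bW$. As $\delta\to0$, the new generator of $\bU'$ tends to a nonzero tuple orthogonal to $E^m$. Hence $\beta'\to\beta$, and a small $\delta$ gives $\alpha'<c\beta'$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:lower}}

Let $0<c_0<1$ and $s<\sigma<1$. The zero record has $\alpha=0<c_0\beta$. Start from it, run the method, and answer each request by Lemma~\ref{l:answer}. At every stage, all answers given so far are correct for the sets of the current record. The method therefore stops within its budget, with an output $(\bu,z)$. For a full request we have
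$\frac{1-c'}{1+c'}=\frac{1-\sigma}{1+\sigma}\cdot\frac{1-c}{1+c}$.
So the final record satisfies $\alpha<c\beta$, where $c$ is defined by
\begin{equation}\label{e:ck}
\frac{1-c}{1+c}=\Big(\frac{1-\sigma}{1+\sigma}\Big)^k\,\frac{1-c_0}{1+c_0}.
\end{equation}

We extend the record once more. Let $E$ be the span of $z$ and all $a_i,U_i,W_i$. Choose an affinely independent $\bphi\in\bV$ with entries orthogonal to $E$, so small that $\alpha^2+\|\bphi\|^2<c^2\beta^2$. Then $\bet:=\bphi-\bg$ satisfies the hypotheses of Lemma~\ref{l:dir} with $J=I$, and
$$0<\dist(\ba,\bU+\RR\bet)\le\|P_\bW\ba+\bphi\|<c\beta .$$
The distance is positive because $\ba\notin\bU$ and $\bet\notin E^m$. Let $r,\bq$ belong to the sets of the final record, and $r',\bq'$ to the sets of the extension from Lemma~\ref{l:dir}. As $\Lambda\to\infty$ we have $r'(z)\to r(z)\ge\beta$. So, for large $\Lambda$,
\begin{equation}\label{e:low1}
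0<\beta'<c\beta\qquad\text{and}\qquad r'(z)>\frac{\beta'}c=\frac{\min r'}c .
\end{equation}

The method receives the same answers for both families, so it returns $(\bu,z)$ for both. Since $\bU\subseteq\bU'$, we have $\|\bq-\bq'\|^2=\beta^2-\beta'^2$. By the triangle inequality,
\begin{equation}\label{e:low2}
\max\Big\{\frac{\|\bu-\bq\|}{\|\bq\|},\frac{\|\bu-\bq'\|}{\|\bq'\|}\Big\}
\ge\frac{\|\bq-\bq'\|}{\beta+\beta'}=\sqrt{\frac{\beta-\beta'}{\beta+\beta'}}>\sqrt{\frac{1-c}{1+c}} .
\end{equation}
As $c_0\downarrow0$ and $\sigma\downarrow s$, the quantity \eqref{e:ck} tends to $\rho^{2k}$, and $1/c$ tends to $(1+\rho^{2k})/(1-\rho^{2k})$. Thus \eqref{e:low2} and \eqref{e:low1} give the two asserted inequalities.

Finally, every space $E$ above has dimension at most $2m(k+K+1)$, and each step needs at most $m$ directions orthogonal to $E$. The assumption on $\dim\HH$ provides them. \qed

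\section{Algorithms and examples}\label{s:alg}

We return to maximal monotone operators and any $m\geq2$. We assume that $\Fix J_A\ne\varnothing$, but not that cycles exist. Each limit cycle is replaced by a fixed number $N\ge1$ of sweeps.

A \emph{sweep} is a sequence $t_0,t_1,\dots,t_m$ with $t_i=T_i^{\bu}t_{i-1}$, where now $t_0$ need not equal $t_m$. Its \emph{closed polygon} $\tilde\bt\in\HH^m$ is given by $\tilde t_i:=t_i-\frac im(t_m-t_0)$. We also need the linear map
$$\ell\colon\HH^m\to\HH\colon\bu\mapsto\frac1m\sum_{i\in I}(1+i\gamma\lambda_i)u_i .$$
A \emph{stage} transforms $(\bu,\zeta)\in\bV\times\HH$ into $(\bu^+,\zeta^+)$ as follows. Perform $N$ consecutive sweeps, starting at $\zeta-\ell\bu$. Let $\bt$ be the arithmetic mean of their closed polygons, and define $\bu^+$ by \eqref{e:feed}. Let $\zeta^+$ be the last point of the last sweep plus $\ell\bu$.

\begin{theorem}[feedback with finitely many sweeps]\label{t:finite}
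Let $\bu^0:=0$ and $\zeta^0\in\HH$.
\begin{enumerate}
\item If $\bu^{k+1}$ is obtained by a stage from $(\bu^k,\zeta^0)$, then
$$\|\bu^k-\bq\|^2\le\rho^{2k}\|\bq\|^2+\frac{d_{\Fix J_A}^2(\zeta^0-\ell\bq)}{2\gamma N}.$$
\item If $(\bu^{k+1},\zeta^{k+1})$ is obtained by a stage from $(\bu^k,\zeta^k)$, then $\bu^k\to\bq$, and $\zeta^k-\ell\bu^k$ converges weakly to a point of $\Fix J_A$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $z\in\Fix J_A$ and $\zeta^*:=z+\ell\bq$. Consider one sweep, and put $\be:=\bu-\bq$ and $\delta:=t_m-t_0$. We have
$-u_i-(t_i-t_{i-1})/(\gamma\lambda_i)\in A_i(t_i+u_i)$.
By \eqref{e:q} and monotonicity,
$$\sum_i\scal{t_i-z+e_i}{\lambda_ie_i+\gamma^{-1}(t_i-t_{i-1})}\le0 .$$
The increments of $\tilde\bt$ are $t_i-t_{i-1}-\delta/m$, and they sum to zero. Using $L\be=0$ and \eqref{e:M}, we find
\begin{align*}
\sum_i\scal{e_i}{\lambda_i(t_i-z)+\gamma^{-1}(t_i-t_{i-1})}&=\scal\be{Q\tilde\bt+G\tilde\bt}+\gamma^{-1}\scal{\ell\be}\delta,\\
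2\sum_i\scal{t_i-z}{t_i-t_{i-1}}&=\|t_m-z\|^2-\|t_0-z\|^2\\
&\qquad+2\gamma\scal{G\tilde\bt}{Q\tilde\bt}+\|\delta\|^2/m .
\end{align*}
Since $z-\ell\be=\zeta^*-\ell\bu$, it follows that
$$2\gamma\scal{\be+Q\tilde\bt}{\be+G\tilde\bt}\le\|t_0+\ell\bu-\zeta^*\|^2-\|t_m+\ell\bu-\zeta^*\|^2-\|\delta\|^2/m .$$
By \eqref{e:M}, the left side is a convex function of $\tilde\bt$. Average over the $N$ sweeps of a stage and apply Lemma~\ref{l:key} with $\bv=\bq$. With $\kappa:=(1-\rho^2)/(2\gamma N)$, and with $\delta$ now referring to the first sweep, we get
\begin{equation}\label{e:stage}
\|\bu^+-\bq\|^2+\kappa\|\zeta^+-\zeta^*\|^2+\frac\kappa m\|\delta\|^2\le\rho^2\|\bu-\bq\|^2+\kappa\|\zeta-\zeta^*\|^2 .
\end{equation}

(i). Discard the last two terms on the left of \eqref{e:stage}, iterate, and minimize over $z$.

(ii). Put $v_k:=\zeta^k-\ell\bu^k$. By \eqref{e:stage}, the quantity $\|\bu^k-\bq\|^2+\kappa\|\zeta^k-\zeta^*\|^2$ decreases in each stage by at least
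$$(1-\rho^2)\|\bu^k-\bq\|^2+\frac\kappa m\|T^{\bu^k}v_k-v_k\|^2 .$$
Hence $\bu^k\to\bq$, $T^{\bu^k}v_k-v_k\to0$, and $(\|v_k-z\|)$ converges for every $z\in\Fix J_A$. By \eqref{e:Tu}, $T^{\bu^k}\to T^{\bq}$ uniformly on $\HH$, so $T^{\bq}v_k-v_k\to0$. Proposition~\ref{p:q} and Fact~\ref{f:Opial} complete the proof.
\end{proof}

\begin{example}[three operators]
Let $m=3$ with equal weights. Then $\rho=2-\sqrt3$. One iterates the resolvents of $\sqrt3A_i^{\bu}$, and the feedback rule reads
$$u_i^+=u_i+(2-\sqrt3)\Big(\sqrt3\Big(t_i-\frac{t_1+t_2+t_3}3\Big)+t_i-t_{i-1}\Big).$$
For three convex sets, the best possible guarantees for $r(z)/\min r$ after one, two and three limit cycles are
$$\frac2{\sqrt3}\approx1.1547,\qquad\frac7{4\sqrt3}\approx1.0104,\qquad\frac{26}{15\sqrt3}\approx1.0007 .$$
For $m\geq3$ equally weighted sets and $0<\varepsilon<1$, the number of limit cycles needed to guarantee $\|\bu-\bq\|\le\varepsilon\|\bq\|$ in all dimensions is exactly
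$$\Big\lceil\frac{\ln(1/\varepsilon)}{\operatorname{artanh}(\sin(\pi/m))}\Big\rceil,$$
which is about $(m/\pi)\ln(1/\varepsilon)$ for large $m$.
\end{example}

\begin{example}[no cycle exists]
The following sets are taken from \cite[Example~2.4]{BCC14}. In $\RR^2$, with equal weights, let
$$C_1=\RR\times\{3\},\qquad C_2=\RR\times\{-1\},\qquad C_3=\menge{(\xi_1,\xi_2)}{\xi_1>0,\ \xi_1\xi_2\ge1}.$$
The least squares solutions form the ray $\left[1,+\infty\right[\times\{1\}$, but $P_{C_3}P_{C_2}P_{C_1}$ has no fixed point. The iteration of Definition~\ref{d:feed} therefore cannot start in this order. Theorem~\ref{t:finite}(ii) still applies, even with $N=1$. It gives $\bu^k\to\big((0,2),(0,-2),(0,0)\big)$ and convergence to a point of the ray.
\end{example}

\begin{remark}
Corollary~\ref{c:exact} concerns deterministic methods and sweeps that visit each set at most once. We do not know whether random orders, or sweeps with repetitions, allow better constants. The sets in Theorem~\ref{t:lower} have large codimension, so faster recovery is not excluded for hyperplanes or in a space of fixed small dimension.
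\end{remark}

\end{document}
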